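# The nested continuous knapsack set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer sets defined by bounds on the variables and on their partial sums $x_1+\dots+x_t$, where each variable is either continuous or an integer multiple of one of $n$ capacities. One row of this kind gives the continuous knapsack set of Dash, Günlük and Wolsey. We show that a linear function can be minimized in polynomial time when there are two arbitrary capacities, with any number of rows and variables and with all data in binary. This remains true if a divisibility chain of common divisors of the two capacities is added. For every other pattern of divisibility relations the problem is NP-hard. Single-item lot-sizing with linear costs, non-negative per-batch costs and no backlogging is shown to be polynomial for two arbitrary batch sizes and NP-hard for three. Finally, the tractable patterns are exactly those that guarantee the single-row convex hull description of Dash, Günlük and Wolsey. For these patterns we prove their conjecture on separation by sorting.

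## 1 Introduction

Let $c_1,\dots,c_n$ be positive integers, called *capacities*, and let $N_0,N_1,\dots,N_n$ partition $\{1,\dots,T\}$. The subject of this paper is the set

$$S=\Big\{x\in\mathbb R^T:\ \alpha_t\le x_1+\dots+x_t\le\beta_t\ \ (1\le t\le T),\ \ l\le x\le u,\ \ x_t\in c_j\mathbb Z\ \ (t\in N_j,\ j\ge1)\Big\}.$$

All bounds are finite integers, and all data are written in binary. The variables in $N_0$ are continuous. A variable in $N_j$ stands for an integer number of modules of capacity $c_j$.

When only the last lower bound $\alpha_T$ is effective, $S$ is a bounded version of the *continuous knapsack set*. Dash, Günlük and Wolsey [7] described its convex hull for two arbitrary capacities and showed that the description fails for three. Their set has only two integer variables when $n=2$, so Lenstra's algorithm [14] already optimizes over it in polynomial time. Models in which modules are installed or batches are produced over time have one row and $n$ integer variables per period. We ask whether two unrelated capacities remain tractable in this setting.

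We say that the capacities form a *fork* if they can be numbered so that

$$c_1\mid c_2\mid\cdots\mid c_{n-2},\qquad c_{n-2}\mid c_{n-1},\qquad c_{n-2}\mid c_n .$$

There is no condition when $n\le2$. Our main result, Theorem 3.2, is that a linear function can be minimized over $S$ in polynomial time whenever the capacities form a fork. Both $n$ and $T$ are part of the input. It follows that lot-sizing without backlogging is polynomial for two arbitrary batch sizes, with time-dependent linear costs and non-negative per-batch costs.

A partial sum can take exponentially many values, so we cannot run a dynamic program over these values. In Section 2 we instead examine the optimal solution at each scale $\epsilon$, on intervals of rows whose slack is at least $\epsilon$. Two non-divisible capacities can be exchanged for each other in amounts that agree to within $\epsilon$. These exchanges keep the solution close to a line that can be found by linear programming. In Section 3 we use this to maintain short lists of partial solutions, one of which is correct in all but two of the coordinates that matter at that scale.

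In Section 4 we show that the problem is NP-hard for capacities of the form $M$, $M+1$, $M(M+1)$, and that lot-sizing with three batch sizes is NP-hard. In Section 5 we return to a single row. We extend the convex hull results of [7] to forks, and prove the conjecture in [7] that separation needs only the $m+1$ relaxations obtained by sorting the $m$ continuous variables. Section 6 combines these results: among all patterns of divisibility relations, forks are exactly those for which the single-row description always holds, and, unless P = NP, exactly those for which optimization over $S$ is polynomial.

### 1.1 Related Literature

For one row and one capacity, the convex hull is due to Magnanti, Mirchandani and Vachani [15], and a separation algorithm to Atamtürk and Rajan [4]. Wolsey and Yaman [20] treated divisible capacities. Chen and Dai [5] showed that separation by sorting works for divisible capacities in the presence of an unbounded continuous variable. For two arbitrary capacities, [7] reduces the convex hull to the two- and three-variable sets described by Agra and Constantino [1]. It ends by asking under which further conditions its results hold.

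For many periods, Florian and Klein [9] solved lot-sizing with a constant capacity. Van Vyve [19] solved the version with a general number of batches of one size, including backlogging. Two modes of supply with divisible batch sizes were studied by Jaruphongsa, Çetinkaya and Lee [12] and by Akbalik and Rapine [3]. The latter authors also proved NP-hardness for unrestricted time-dependent batch sizes, and gave polynomial cases under restricted costs [2].

A fixed number of unrelated capacities can be handled when each is used at most once per period; see Kulkarni and Bansal [13] and Mehiri, Absi and Suzanne [17]. In that case only polynomially many cumulative production levels are relevant. We are not aware of an earlier polynomial algorithm for two non-divisible batch sizes with general integer variables and arbitrary time-dependent batch costs.

We use Lenstra's theorem that integer linear programs with a fixed number of variables are solvable in polynomial time [14]. Our proximity argument uses sign-compatible decompositions, as in Cook, Gerards, Schrijver and Tardos [6]. The last step of the algorithm is the classical decomposition into regeneration intervals [9].

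## 2 The structure of optimal solutions

In Sections 2 and 3 the capacities form a fork, and we minimize $qx$ with $q\in\mathbb Z^T$. We write $x(J)=\sum_{t\in J}x_t$, $s_t(x)=x_1+\dots+x_t$ and $(i,j]=\{i+1,\dots,j\}$. The unit vectors are denoted by $e_t$.

### 2.1 Basic properties

Let $w_t=c_j$ for $t\in N_j$ with $j\geq 1$, and let $w_t=1$ for $t\in N_0$. We call $w_t$ the capacity of variable $t$. A vector indexed by a subset of $\{1,\dots,T\}$ is a *lattice vector* if each coordinate $t$ is a multiple of $w_t$. We make the following normalizations.

* Once the discrete variables are fixed, the continuous ones are constrained by a totally unimodular system with integral right-hand side. We may therefore require them to be integral. From now on a *feasible* point is a lattice vector in $S$.
* We round $l_t$ up and $u_t$ down to multiples of $w_t$.
* Adding unused capacities if necessary, we assume $n\ge2$. We put $A=c_{n-1}$ and $B=c_n$, with $A\le B$, and write $N_A=N_{n-1}$ and $N_B=N_n$. All other variables are *chain variables*. Their capacities are totally ordered by divisibility, and divide both $A$ and $B$.
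* By appending a continuous variable of cost zero, we assume $\alpha_T=\beta_T$. We also put $s_0=\alpha_0=\beta_0=0$.
* We replace $q_t$ by $K^Tq_t+K^{t-1}$, where $K=2+\max_t(u_t-l_t)$. This breaks all ties between feasible points and preserves strict comparisons.

Our algorithm only returns points whose feasibility it has verified, so in the analysis we may assume that a feasible point exists. Let $x^*$ be the unique optimal solution and let $s_t^*=s_t(x^*)$. The *margin* of row $t$ is

$$\mu_t=\min\{s_t^*-\alpha_t,\ \beta_t-s_t^*\}.$$

Let $\epsilon\geq 1$ be a power of two. An interval $I=(i,j]$ is an *$\epsilon$-block* if

$$\mu_i<2\epsilon,\qquad \mu_j<2\epsilon,\qquad \mu_t\ge\epsilon\quad\text{for } i<t<j .$$

In the rest of this section $I$ is a fixed $\epsilon$-block.

We say that an object depending on $x^*$ *can be guessed* if a list containing it can be computed in polynomial time from the input, $I$, $\epsilon$ and earlier guesses. We make only a bounded number of successive guesses, including which case of a proof applies. All combinations can therefore be enumerated in polynomial time. A combination is discarded if it leads to an undefined step, such as an infeasible linear program.

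**Lemma 2.1.** *Let $\emptyset\ne J\subseteq I$, and let $\gamma\le\epsilon$ be a positive common multiple of the capacities in $J$. We can guess an index $k\in J$, together with values $\tilde x_t\in\{l_t,u_t\}$ such that $|x_t^*-\tilde x_t|<\gamma$ for all $t\in J\setminus\{k\}$. If all capacities in $J$ equal $\gamma$, these values are exact.*

*Proof.* Order $J$ by non-decreasing cost. Let $k$ be the first index with $x_k^*\le u_k-\gamma$, or the last index if there is none. Every earlier $t$ has $x_t^*>u_t-\gamma$.

Suppose that a later $t$ has $x_t^*\ge l_t+\gamma$. Adding $\gamma(e_k-e_t)$ to $x^*$ changes only rows strictly between $i$ and $j$, and changes them by at most $\epsilon$. The new point is feasible and costs no more than $x^*$, which contradicts uniqueness. Hence $k$ determines all the values $\tilde x_t$. The last claim holds because the bounds are multiples of the capacities. □

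### 2.2 Isolating the large variables

Put $\eta=\epsilon/(6T)$. A variable is *$\epsilon$-small* if it is a chain variable of capacity at most $\eta$, and *$\epsilon$-large* otherwise. In particular, variables in $N_A\cup N_B$ are always large. Let $H$ and $G$ be the sets of small and large variables in $I$. Every capacity in $H$ divides every capacity in $G$.

Since $\mu_i,\mu_j<2\epsilon$, we can guess $s_i^*$ and $s_j^*$ to within $\eta$, each from $O(T)$ values. If $H\neq\emptyset$, we apply Lemma 2.1 to $H$ with $\gamma$ equal to its largest capacity. This gives an index $k\in H$ and all other small variables to within $\eta$.

We call the block *open* if $H\ne\emptyset$ and $l_k+\epsilon\le x_k^*\le u_k-\epsilon$. Otherwise it is *closed*. In a closed block with $H\ne\emptyset$ we can also guess $x_k^*$ to within $\eta$.

At most $T+2\le3T$ numbers have now been estimated. Suppose that $g(z)$ is a known linear function plus a signed sum of some of these numbers, each used once. Substituting the estimates gives a known function $\tilde g$ with $|g-\tilde g|\le\epsilon/2$. The *safe version* of a constraint $\alpha\le g(z)\le\beta$ is

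$$\alpha+\epsilon/2\le\tilde g(z)\le\beta-\epsilon/2 .$$

It implies the original constraint, and it holds whenever the original holds with slack $\epsilon$ on both sides. We apply this to

$$\begin{aligned}
g_t^-(z)&=s_i^*+x^*(H\cap(i,t])+z(G\cap(i,t]),\\
g_t^+(z)&=s_j^*-x^*(H\cap(t,j])-z(G\cap(t,j]),
\end{aligned}$$

which compute row $t$ from the left and from the right end of the block. The safe versions of $\alpha_t\le g_t^-(z)\le\beta_t$ and $\alpha_t\le g_t^+(z)\le\beta_t$ are called the *left* and *right constraint* of row $t$.

A *test* consists of a set $C\subseteq G$ with $|G\setminus C|\le2$, an explicitly given polytope $\Pi\subseteq\mathbb R^C$, and a linear objective on $\mathbb R^C$. The constraints of $\Pi$ always include $l_t\le z_t\le u_t$ for $t\in C$. The test *isolates* $x^*$ if $x_C^*$ is the unique lattice vector in $\Pi$ that minimizes the objective. We will never solve a test in full. Its purpose is to recognize $x^*_C$ among a list of candidates.

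**Lemma 2.2.** *Let $R:\mathbb R^C\to\mathbb R^T$ be linear, with $(Rv)_C=v$ for all $v$. Suppose that $x_C^*\in\Pi$, and that $x^*+R(z-x_C^*)$ is feasible for every lattice vector $z\in\Pi$. Then the test with objective $qRz$ isolates $x^*$.*

*Proof.* If $z\ne x_C^*$, the corresponding feasible point differs from $x^*$. Hence $qR(z-x_C^*)>0$. □

Write $z^*=x_G^*$. In a closed block we have $z^*(G)=s_j^*-s_i^*-x^*(H)$, so the estimates give a number $\sigma$ with $|z^*(G)-\sigma|\le\epsilon/2$. Let $\Pi_0\subseteq\mathbb R^G$ be defined by the variable bounds, the left constraints of the rows $i<t<j$, and $|z(G)-\sigma|\le\epsilon/2$. Then $z^*\in\Pi_0$, and $\Pi_0$ has the following property.

(∗) If $z\in\Pi_0$ and $z(G)=z^*(G)$, then replacing $z^*$ by $z$ in $x^*$ preserves all inequalities defining $S$.

**Lemma 2.3.** *An isolating test can be guessed if (a) the block is open, or (b) the block is closed and the exact value of $z^*(G)$ can be guessed.*

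*Proof.* (a) Take $C=G$ and $Re_t=e_t-e_k$. For a lattice vector $z$, the point $x=x^*+R(z-z^*)$ is a lattice vector, because $w_k$ divides all capacities in $G$. Rows $t\le i$ and $t\geq j$ do not change. Moreover

$$s_t(x)=g_t^-(z)\quad(i<t<k),\qquad s_t(x)=g_t^+(z)\quad(k\le t<j),$$

$$x_k=s_j^*-s_i^*-x^*(H\setminus\{k\})-z(G).$$

None of these expressions involves $x_k^*$. At $z^*$, each satisfies its bounds with slack $\epsilon$. Define $\Pi$ by the safe versions of these bounds and apply Lemma 2.2.

(b) Take $C=G$, $Re_t=e_t$ and $\Pi=\{z\in\Pi_0:z(G)=z^*(G)\}$. Apply (∗) and Lemma 2.2. □

### 2.3 Proximity for two capacities

The difficult case is the following, which we assume throughout this subsection:

$$\text{the block is closed},\qquad G\subseteq N_A\cup N_B,\qquad \epsilon<B. \tag{1}$$

Put $G_A=G\cap N_A$ and $G_B=G\cap N_B$. Choose a positive multiple $P$ of $A$ and a positive multiple $Q$ of $B$ such that

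$$|P-Q|\le\epsilon,\qquad L=\max\{P,Q\}\ \text{ is as small as possible}. \tag{2}$$

This is an integer program in fixed dimension, and $P=Q=AB$ is feasible for it. Note that $L\ge B>\epsilon$.

An ordered pair $(t,t')$ of distinct indices in $G$ is *available* if $z^*+2L(e_t-e_{t'})\in\Pi_0$. The next lemma modifies the costs so that all available exchanges are expensive, with at most one exception.

**Lemma 2.4.** *We can guess a vector $q'\in\mathbb Q^G$ and at most one exceptional pair $a\in G_A$, $b\in G_B$, such that $q'_t>q'_{t'}$ for every available pair $(t,t')$ other than $(a,b)$ and $(b,a)$.*

*Proof.* Suppose first that $(t,t')$ is available and that both indices lie in $G_A$, or both in $G_B$. Since $w_t\le L$, the point $x^*+w_t(e_t-e_{t'})$ is feasible by (∗). Hence $q_t>q_{t'}$.

For $(a,b)\in G_A\times G_B$ define the integer $\rho(a,b)=Pq_a-Qq_b$. Let $\mathcal U$ be the set of these pairs for which $(a,b)$ is available, and $\mathcal V$ the set for which $(b,a)$ is available. We claim that

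$$\rho(a,b)>\rho(a',b')\qquad\text{for distinct pairs }(a,b)\in\mathcal U,\ (a',b')\in\mathcal V. \tag{3}$$

Put $f=e_a-e_b$ and $f'=e_{b'}-e_{a'}$, and consider

$$\delta=P(e_a-e_{a'})-Q(e_b-e_{b'})=P(f+f')+(P-Q)(e_b-e_{b'}).$$

This is a non-zero lattice vector supported on $I$, and its coordinates sum to zero. It can increase only coordinates $a,b'$ and decrease only $a',b$, each by at most $L$. By availability, $x^*+\delta$ satisfies the variable bounds.

Now let $i<t<j$. The first expression for $\delta$ gives $|s_t(\delta)|\le2L$. If $|s_t(\delta)|\le\epsilon$, row $t$ remains satisfied because $\mu_t\ge\epsilon$. If $s_t(\delta)>\epsilon$, the second expression shows that $s_t(f)=1$ or $s_t(f')=1$. Availability and (∗) then give $s_t^*+2L\le\beta_t$, so row $t$ again remains satisfied. The case $s_t(\delta)<-\epsilon$ is symmetric. Thus $x^*+\delta$ is feasible and $q\delta>0$, which is (3).

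If $\mathcal U$ and $\mathcal V$ have a common member, it is unique by (3). We make it the exceptional pair and let $\pi$ be its $\rho$-value. Otherwise, by (3), some number $\pi$ strictly separates $\rho(\mathcal U)$ from $\rho(\mathcal V)$. It can be taken of the form $\rho(a,b)\pm1/2$, or as $0$ if both sets are empty. In either case $\pi$ can be guessed, and apart from the exceptional pair we have $\rho>\pi$ on $\mathcal U$ and $\rho<\pi$ on $\mathcal V$.

Put $q'_t=Pq_t-\pi$ on $G_A$ and $q'_t=Qq_t$ on $G_B$. This preserves the order of the costs within each class. Since $q'_a-q'_b=\rho(a,b)-\pi$ for all $a\in G_A$ and $b\in G_B$, the lemma follows. □

**Lemma 2.5.** *Let $\bar z$ minimize $q'z$ over the real points of $\Pi_0$, and put $D=8TL$. Then*

$$z^*=\bar z+\theta(e_a-e_b)+r\qquad\text{with }\ \|r\|_1\le D \tag{4}$$

*for some real $\theta$. Here $(a,b)$ is the exceptional pair, and the middle term is absent if there is none.*

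*Proof.* Form a directed path through $G$ in increasing order. Add a hub, an arc from the hub to each node of the path, and an arc from the last node back to the hub. A vector $v\in\mathbb R^G$ defines a circulation whose arc values are the coordinates and the partial sums of $v$.

Decompose the circulation of $v=\bar z-z^*$ into sign-compatible cycles. This writes $v$ as a sum of at most $2T$ terms $\lambda f$, where $\lambda>0$ and $f$ has the form $\pm e_t$ or $e_t-e_{t'}$. The constraints of $\Pi_0$ are bounds on arc values. By sign compatibility, both $z^*+\lambda f$ and $\bar z-\lambda f$ lie in $\Pi_0$. The optimality of $\bar z$ then gives $q'f\le0$.

If $f=\pm e_t$, the constraint on $z(G)$ gives $\lambda\le\epsilon<L$. If $f=e_t-e_{t'}$ and $\lambda\ge2L$, then $(t,t')$ is available, and Lemma 2.4 gives $f=\pm(e_a-e_b)$. So every term that is not a multiple of $e_a-e_b$ has $\ell_1$-norm at most $4L$. □

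### 2.4 Existence of isolating tests

**Theorem 2.6.** *If the capacities form a fork, then for every $\epsilon$-block an isolating test can be guessed.*

*Proof.* By Lemma 2.3(a) we may assume that the block is closed.

*Case 1: $G$ contains a chain variable.* The smallest capacity of such a variable exceeds $\eta$ and divides all capacities in $G$. It has $O(T)$ multiples within $\epsilon/2$ of $\sigma$. Hence $z^*(G)$ can be guessed, and Lemma 2.3(b) applies.

*Case 2: $G\subseteq N_A\cup N_B$ and $\epsilon\ge B$.* Apply Lemma 2.1 to each non-empty set among $G\cap N_A$ and $G\cap N_B$. This gives all but at most two coordinates of $z^*$ exactly, and we take $\Pi$ to be a single point.

In the remaining cases (1) holds, and we compute $\bar z$ by linear programming.

*Case 3: there is an exceptional pair, and both points $z^*\pm2TD(e_a-e_b)$ lie in $\Pi_0$.* Take $C=G\setminus\{a,b\}$. Let $Re_t=e_t-e_a$ for $t\in C\cap G_A$, and $Re_t=e_t-e_b$ for $t\in C\cap G_B$. Then $R$ maps lattice vectors to lattice vectors. Define $\Pi$ by the variable bounds and the following constraints:

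* $|z_t-\bar z_t|\le D$ for $t\in C$;
* the left constraints of the rows $i<t<\min\{a,b\}$;
* the right constraints of the rows $\max\{a,b\}\le t<j$.

These involve only coordinates in $C$, and $x_C^*\in\Pi$ by (4).

Every $z\in\Pi$ satisfies $\|z-x_C^*\|_1\le2TD$. Adding $R(z-x_C^*)$ to $x^*$ therefore changes each coordinate and each partial sum by at most $2TD$. By the hypothesis of this case and (∗), the variables $x_a,x_b$ and the rows $\min\{a,b\}\le t<\max\{a,b\}$ have that much slack on both sides. All other constraints are either unchanged or enforced by $\Pi$. So Lemma 2.2 applies.

Suppose now that Case 3 does not hold, and put $\xi_A=z^*(G_A)$ and $\xi_B=z^*(G_B)$. We claim that

$$\xi_B\ \text{ can be guessed to within }\ 4TD=32T^2L. \tag{5}$$

If there is no exceptional pair, this follows from (4). Otherwise one of the two points in Case 3 violates a defining inequality $hz\le h_0$ of $\Pi_0$, which we guess. Up to sign, $h$ is a 0–1 vector. Hence $h(e_a-e_b)=\pm1$ and $0\le h_0-hz^*<2TD$. Multiplying (4) by $h$ determines $\theta$ to within $2TD+D$. Summing (4) over $G_B$ then determines $\xi_B$ to within $2TD+2D$. This proves (5).

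*Case 4: $\epsilon<A$.* Consider the pairs $(\xi,\xi')\in A\mathbb Z\times B\mathbb Z$ with $|\xi+\xi'-\sigma|\le\epsilon/2$. One of them is $(\xi_A,\xi_B)$. Let $(d,d')$ be the difference of two distinct such pairs. Since $|d+d'|\le\epsilon<A\le B$, the numbers $d$ and $d'$ are non-zero and have opposite signs. The minimality in (2) gives $\max\{|d|,|d'|\}\ge L$. As $|d|\le|d'|+\epsilon<2|d'|$, we obtain $|d'|>L/2$.

An interval of length $L/2$ therefore contains the second coordinate of at most one pair, and that pair can be found by solving an integer program in two variables. By (5), $O(T^2)$ such intervals suffice. So $z^*(G)=\xi_A+\xi_B$ can be guessed, and Lemma 2.3(b) applies.

*Case 5: $A\le\epsilon<B$.* The choice $P=A\lfloor B/A\rfloor$, $Q=B$ shows that $L=B$. By (5), $\xi_B$ can be guessed exactly. If $G_A=\emptyset$, Lemma 2.3(b) applies.

Otherwise Lemma 2.1 gives an index $k'\in G_A$ and the exact values of the other variables in $G_A$. Take $C=G\setminus\{k'\}$ and $Re_t=e_t$. In $\Pi$ we fix the known values and impose $z(G_B)=\xi_B$. We also impose the left constraints for $i<t<k'$ and the right constraints for $k'\le t<j$. Every $z\in\Pi$ has $z(C)=x^*(C)$, so these constraints enforce the rows inside the block and no other row changes. Lemma 2.2 applies. □

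## 3 Optimizing over $S$

### 3.1 The algorithm

For any interval $I$ and scale $\epsilon$, enumerating the guesses in Section 2 gives a family $\mathcal T(I,\epsilon)$ of tests in polynomial time. We do not know which intervals are blocks. Whenever $I$ is an $\epsilon$-block, however, one of these tests isolates $x^*$. Let $\epsilon$ range over the powers of two from $1$ to $\max\{1,\max_t(\beta_t-\alpha_t)\}$.

**Lemma 3.1.** *In polynomial time one can compute lists $\mathcal L(I,\epsilon)$ of vectors indexed by $I$, for all $I$ and $\epsilon$, with the following property. If $I$ is an $\epsilon$-block, then some member of $\mathcal L(I,\epsilon)$ agrees with $x^*$ on all but at most two of the $\epsilon$-large variables of $I$.*

*Proof.* We proceed by decreasing $\epsilon$, and for fixed $\epsilon$ by increasing length of $I$. Lists for scales outside the range are empty. For $I=\{t\}$ the list consists of the single value $l_t$. For a longer interval $I=(i,j]$ we form two kinds of candidates.

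1. For each $i<t<j$, concatenate a member of $\mathcal L((i,t],\epsilon)$ with a member of $\mathcal L((t,j],\epsilon)$.
2. Let $J$ be the set of variables in $I$ that are $\epsilon$-large but $2\epsilon$-small. Their capacities belong to a divisibility chain and lie in $(\eta,2\eta]$, so they are all equal and at most $\epsilon$. Take a member of $\mathcal L(I,2\epsilon)$ and, if $J\neq\emptyset$, overwrite it with one of the guesses that Lemma 2.1 provides for $J$.

Suppose that $I$ is an $\epsilon$-block. If $\mu_t<2\epsilon$ for some $i<t<j$, then $(i,t]$ and $(t,j]$ are $\epsilon$-blocks. In this case a candidate of the first kind is wrong in at most four large coordinates. Otherwise $I$ is a $2\epsilon$-block and $2\epsilon$ is in the range. Then a candidate of the second kind is wrong in at most three large coordinates.

Now consider a test in $\mathcal T(I,\epsilon)$, with variable set $C$. For every candidate and every $F\subseteq C$ with $|F|\le4$, fix the coordinates in $C\setminus F$ at their values in the candidate. Solve the remaining problem, over the lattice vectors in $\Pi$, by Lenstra's algorithm. Keep one best solution found for this test, if there is any. Extend it by the lower bounds on $I\setminus C$ and put it in $\mathcal L(I,\epsilon)$.

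For an isolating test, $x_C^*$ is feasible in one of these restricted problems. It is therefore the solution that is kept, which proves the stated property. Each list has at most $|\mathcal T(I,\epsilon)|$ members, regardless of the lengths of the earlier lists. All entries are integers within the variable bounds. Hence the total running time is polynomial. □

**Theorem 3.2.** *If the capacities form a fork, and in particular if $n=2$, one can minimize a rational linear function over $S$, or decide that $S$ is empty, in time polynomial in the binary size of the input.*

*Proof.* Build an acyclic graph with nodes $(t,v)$, for $0\le t\le T$ and $v\in\{\alpha_t,\beta_t\}$. For two nodes $(i,v)$ and $(j,v')$ with $i<j$, consider the lattice vectors $x$ on $(i,j]$ that satisfy the variable bounds and

$$\alpha_t\le v+x((i,t])\le\beta_t\quad(i<t<j),\qquad v+x((i,j])=v'.$$

Among those that differ from a member of $\mathcal L((i,j],1)$ in at most two coordinates, find a cheapest one by Lenstra's algorithm. If it exists, join the two nodes by an arc of that cost. Every path from $(0,0)$ to $(T,\alpha_T)$ gives a feasible point whose cost is the length of the path.

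The rows of margin zero divide $\{1,\dots,T\}$ into $1$-blocks. At scale $1$ all variables are large. By Lemma 3.1, the restriction of $x^*$ to each of these blocks is among the vectors considered. A shortest path therefore gives an optimal solution, and there is no path only if $S$ is empty. □

By the equivalence of optimization and separation [10], the separation problem for $\mathrm{conv}(S)$ is also polynomial for forks.

### 3.2 Lot-sizing with several batch sizes

Consider the problem

$$\begin{aligned}
\min\ &\sum_t\Big(p_tz_t+h_ts_t+\sum_jf_{jt}y_{jt}\Big)\\
\text{s.t. }\ &s_{t-1}+z_t=d_t+s_t,\qquad 0\le s_t\le U_t,\qquad s_0=s_T=0,\\
&0\le z_t\le\sum_jc_jy_{jt},\qquad y_{jt}\in\{0,1,\dots,v_{jt}\}.
\end{aligned}\tag{6}$$

Here $z_t$ is production, $s_t$ is stock, and $y_{jt}$ counts batches of size $c_j$, which need not be full. The data are integral, with $d\ge0$ and $f\ge0$. The bounds $U_t$ and $v_{jt}$ may be infinite. We make no assumption on how the costs vary over time.

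**Corollary 3.3.** *Problem (6) is solvable in polynomial time for two arbitrary batch sizes, and more generally when the batch sizes form a fork.*

*Proof.* Replace infinite bounds by the total demand. Split each period into $n$ periods with one batch size each and the same unit production cost. Attach the demand, holding cost and stock bound to the last of them. We may thus assume that period $t$ has one batch size $w_t$ and one integer variable $y_t$.

Choose an optimal solution with $\sum_ty_t$ minimal, and with $(z,s)$ extreme for this $y$. Then $y_t=\lceil z_t/w_t\rceil$ for all $t$. Cut the horizon wherever the stock is at a bound. Each resulting interval has at most one period $k$ with $0<z_k<w_ky_k$. Indeed, if there were two, production could be shifted between them in both directions. All other periods have $z_t=w_ty_t$. In period $k$ we write $z_k=w_k(y_k-1)+z'$, with $y_k\ge1$ and a continuous variable $0\le z'\le w_k$.

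Once the interval, its two end stocks and the index $k$ (or its absence) are fixed, this is a linear optimization problem over a set of the form $S$. We solve all these problems by Theorem 3.2 and combine the intervals by a shortest path. □

## 4 Hardness for three capacities

Both reductions are from Subset Sum. Given positive integers $k_1,\dots,k_r$ with sum $\Sigma$ and a target $0\le K\le\Sigma$, the question is whether some subset has sum $K$. We use $r$ consecutive groups of three variables. The integer $y_{jh}\ge0$ counts the modules of capacity $c_j$ in group $h$, and $v_h=\sum_jc_jy_{jh}$. Rows that end inside a group are given redundant bounds.

**Theorem 4.1.** *Linear optimization over $S$ is NP-hard when the capacities are $M$, $M+1$ and $M(M+1)$, with $M$ part of the input.*

*Proof.* Let $M=\Sigma+1$ and $W=M(M+1)$. Impose the bounds $y_{1h}\le M$, $y_{2h}\le M-k_h$ and $y_{3h}\le1$, together with

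$$hW-\Sigma\le v_1+\dots+v_h\le hW\quad(h<r),\qquad v_1+\dots+v_r=rW-K .$$

These rows imply $|v_h-W|\le\Sigma<M$. Let group $h$ have cost $y_{1h}+k_hy_{3h}$.

If $y_{3h}=1$, then $y_{1h}=y_{2h}=0$, so the group has cost $k_h$ and $v_h=W$. If $y_{3h}=0$, then $y_{1h}+y_{2h}\ge M$, because $(M-1)(M+1)<W-\Sigma$. Hence the cost $y_{1h}$ is at least $k_h$. Equality holds only for $(y_{1h},y_{2h})=(k_h,M-k_h)$, which gives $v_h=W-k_h$.

A solution of cost at most $\Sigma$ must therefore use one of these two options in every group. Any such choice satisfies the first $r-1$ rows. It satisfies the last row exactly when the numbers $k_h$ of the groups with $y_{3h}=0$ sum to $K$. □

For three unrestricted capacities, upper bounds are not needed.

**Theorem 4.2.** *With three capacities and positive costs, it is NP-hard to minimize a linear function of the integers $y_{jh}\geq 0$ subject only to constraints $v_1+\dots+v_h\ge\alpha_h$, where $0\le\alpha_1\le\dots\le\alpha_r$. Consequently (6) is NP-hard for $n=3$, even if $p=h=0$ and all bounds are infinite.*

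*Proof.* Put $\nu=\Sigma+2$, $a_h=(\nu-1)(\nu-k_h)$, $\bar a_h=a_1+\dots+a_h$ and $M=\bar a_r$. Take

$$c=\big(M+1,\ (\nu-1)M,\ \nu M\big),\qquad \alpha_h=M\bar a_h\quad(h<r),\qquad \alpha_r=M\bar a_r+K .$$

Let $m_h=y_{1h}+(\nu-1)y_{2h}+\nu y_{3h}$ and $\bar m_h=m_1+\dots+m_h$. Then $v_h=Mm_h+y_{1h}\le(M+1)m_h$. Every feasible solution has $\bar m_h\ge\bar a_h$, because $(M+1)(\bar a_h-1)<M\bar a_h$.

Put $\Gamma=K+\sum_hk_h(\nu-k_h)$ and use the objective

$$(\Gamma+1)\sum_h\bar m_h+\sum_h\big((\nu-k_h)y_{1h}+k_hy_{2h}\big)+\sum_hy_{1h}.$$

Suppose that a feasible solution has value at most $(\Gamma+1)\sum_h\bar a_h+\Gamma$. Then $m_h=a_h$ for all $h$, and the last row gives $\sum_hy_{1h}\ge K$. Also $y_{1h}-y_{2h}\equiv k_h\pmod\nu$, so $y_{1h}\ge k_h$ or $y_{2h}\ge\nu-k_h$. It follows that

$$(\nu-k_h)y_{1h}+k_hy_{2h}\ge k_h(\nu-k_h),$$

with equality only if $y_{1h}\in\{0,k_h\}$. The bound on the objective forces equality in all these inequalities, and also $\sum_hy_{1h}=K$. This gives a subset of sum $K$.

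Conversely, given such a subset, use $(k_h,0,\nu-k_h-1)$ in its groups and $(0,\nu-k_h,0)$ in the others. This solution is feasible and attains the bound.

Finally, take demands $d_h=\alpha_h-\alpha_{h-1}$ in (6), with $\alpha_0=0$. A choice of batches extends to a production plan exactly when cumulative capacity covers cumulative demand. □

These results also apply to minimizing the weighted number of tardy jobs on one machine in the high-multiplicity encoding. There the jobs come in groups with a common processing time, weight and non-negative due date, and the group sizes are written in binary. Hochbaum and Shamir [11] solved the case of unit processing times.

**Corollary 4.3.** *This scheduling problem is polynomial for two distinct processing times, and NP-hard for three.*

*Proof.* Sort the groups by due date. A set of jobs can be completed on time exactly when, for every group, the selected work up to and including that group is at most its due date. So Theorem 3.2 applies.

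For hardness, replace each $y_{jh}$ in Theorem 4.2 by a group of $\alpha_r$ jobs. Give these jobs processing time $c_j$, due date $h\alpha_r(c_1+c_2+c_3)-\alpha_h$, and weight equal to the cost of $y_{jh}$. The due dates increase with $h$. If $y_{jh}$ counts the tardy jobs, the scheduling constraints become those of Theorem 4.2, together with the harmless bounds $y_{jh}\le\alpha_r$. □

## 5 The convex hull for a single row

We now use the notation of [7]. Let $M=\{1,\dots,m\}$, let $u>0$, and put

$$S^1=\{(x,y)\in\mathbb R^m\times\mathbb Z^n_+:\ x(M)+cy\ge b,\ 0\le x\le u\}.$$

For $I\subseteq M$ let

$$P_I=\mathrm{conv}\{(w,y)\in\mathbb R_+\times\mathbb Z_+^n:\ w+cy\ge b-u(M\setminus I)\}.$$

Let $P_\le(b)$, $P_\ge(b')$ and $P(b',b)$ be the convex hulls of the points $y\in\mathbb Z_+^n$ with $cy\le b$, with $cy\ge b'$, and with both.

### 5.1 Comparing convex combinations

We regard a convex combination as a finitely supported random vector. Recall the *convex order* [18]: $V\le_{cx}V'$ means that $\mathbb Ef(V)\le\mathbb Ef(V')$ for all convex $f$. For integer-valued variables with equal means, it suffices to check the functions $f(v)=(v-\theta)^+$ with $\theta\in\mathbb Z$.

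The next proof develops the parallelogram comparison of [7]. Its inductive step is related to the treatment of a unit capacity as a continuous variable in [16].

**Lemma 5.1.** *Suppose that the capacities form a fork. Let $Y_1,\dots,Y_r$ be finitely supported random vectors in $\mathbb Z_+^n$ with a common mean $y^*$. Then there is such a vector $Y$, also with mean $y^*$, for which $cY\le_{cx}cY_i$ for all $i$.*

*Proof.* First let $n=2$. The case $n=1$ follows by adding a zero coordinate. Choose an integral square $[0,K]^2$ that contains all supports, and let $F(y)=(cy)^2+\delta\|y\|_2^2$ with $0<\delta<1/(2K^2)$.

Lift the integer points of the square to the heights $F(y)$, project the lower convex hull, and triangulate its cells without new vertices. Since $F$ is strictly convex, every integer point is a vertex, and so every triangle has area $1/2$.

Let $f$ be convex and put $\phi(y)=f(cy)$. We claim that the piecewise linear interpolant $\hat\phi$ of $\phi$ on this triangulation is convex. It suffices to check this across each interior edge [8]. Let $pp'$ be such an edge, with opposite vertices $z$ and $z'$. Both triangles have area $1/2$, so $z+z'=p+p'+\kappa(p'-p)$ for an integer $\kappa$. Exchanging $p$ and $p'$ if necessary, we have $\kappa\ge0$. The condition to be checked is

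$$\phi(z)+\phi(z')\ge\phi(p)+\phi(p')+\kappa\big(\phi(p')-\phi(p)\big). \tag{7}$$

If $\kappa\ge1$, the midpoint of $z$ and $z'$ is $p'+\frac{\kappa-1}2(p'-p)$. By convexity along the line $pp'$, the value of $\phi$ there is at least $\phi(p')+\frac{\kappa-1}2(\phi(p')-\phi(p))$. Convexity along $zz'$ now gives (7).

If $\kappa=0$, the four points form a parallelogram. The interpolant of $F$ is convex, so $F(z)+F(z')\ge F(p)+F(p')$. Equivalently, $F(z-z')\ge F(p-p')$. By integrality and the choice of $\delta$, this implies $|cz-cz'|\ge|cp-cp'|$. Since $cz+cz'=cp+cp'$, inequality (7) follows from the convexity of $f$.

Let $Y$ be the barycentric representation of $y^*$ in the triangulation. It does not depend on $f$, and Jensen's inequality gives

$$\mathbb Ef(cY_i)=\mathbb E\hat\phi(Y_i)\ge\hat\phi(y^*)=\mathbb Ef(cY).$$

Now let $n\ge3$. Dividing by $c_1$, we may assume $c_1=1$. Write $cY_i=X_i+V_i$, where $X_i$ is the first coordinate of $Y_i$. By induction, the last $n-1$ coordinates of $Y$ can be chosen with the required mean so that their weighted sum $V$ satisfies $V\le_{cx}V_i$ for all $i$.

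Choose $\tau$ with $\mathbb E(\tau-V)^+=y_1^*$. Let $\Theta\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ have mean $\tau$ and be independent of $V$. Let the first coordinate of $Y$ be $(\Theta-V)^+$. Its mean is $y_1^*$ because $V$ is integral, and $cY=\max\{\Theta,V\}$. For an integer $\theta\ge\lceil\tau\rceil$,

$$\mathbb E(cY-\theta)^+=\mathbb E(V-\theta)^+\le\mathbb E(V_i-\theta)^+\le\mathbb E(cY_i-\theta)^+ .$$

For an integer $\theta\le\lfloor\tau\rfloor$, we have $\mathbb E(cY-\theta)^+=cy^*-\theta\le\mathbb E(cY_i-\theta)^+$. Hence $cY\le_{cx}cY_i$. □

### 5.2 Separation by sorting

**Theorem 5.2.** *Suppose that the capacities form a fork.*

*(a) $P(b',b)=P_\ge(b')\cap P_\le(b)$ for all $b'\le b$.*

*(b) Let $0\le x^*\le u$, with the variables numbered so that $x_1^*/u_1\ge\dots\ge x_m^*/u_m$, and let $T_i=\{i,\dots,m\}$. Then $(x^*,y^*)\in\mathrm{conv}(S^1)$ if and only if*

$$y^*\in P_\ge(b-u(M))\qquad\text{and}\qquad(x^*(T_i),y^*)\in P_{T_i}\quad\text{for } i=1,\dots,m .$$

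*Proof.* (a) A point in the intersection is the mean of some $Y_1$ with $cY_1\ge b'$, and of some $Y_2$ with $cY_2\le b$. The vector $Y$ of Lemma 5.1 has $\mathbb E(b'-cY)^+=\mathbb E(cY-b)^+=0$. So the point lies in $P(b',b)$. The reverse inclusion is clear.

(b) The conditions are necessary, as each comes from a relaxation of $S^1$. Conversely, suppose that they hold, and put $T_{m+1}=\emptyset$. For each $i\le m+1$ they provide a vector $Y_i$ of mean $y^*$ with

$$\mathbb E\big(b-u(M\setminus T_i)-cY_i\big)^+\le x^*(T_i).$$

By Lemma 5.1, one vector $Y$ satisfies all these inequalities. In particular $cY\ge b-u(M)$ always.

The function $g(v)=\mathbb E(b-u(M)+v-cY)^+$ is convex, and $g(u(T_i))\le x^*(T_i)$. Because of the sorting, any $I\subseteq M$ has $x^*(I)$ at least equal to the value at $u(I)$ of the piecewise linear function through the points $(u(T_i),x^*(T_i))$. Hence

$$x^*(I)\ge g(u(I))\qquad\text{for all } I\subseteq M. \tag{8}$$

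For each value $y$ of $Y$, let $X_y=\{x:(x,y)\in S^1\}$. This is a non-empty polytope. Put $X=\sum_y\Pr(Y=y)X_y$. Given $p\in\mathbb R^m_+$, let $I_\lambda=\{i:p_i>\lambda\}$. Filling the cheapest variables first minimizes $px$ over each $X_y$, and puts the amount $(b-u(M\setminus I_\lambda)-cy)^+$ on $I_\lambda$. With (8), this gives

$$\min_{x\in X}px=\int_0^\infty g(u(I_\lambda))\,d\lambda\le\int_0^\infty x^*(I_\lambda)\,d\lambda=px^* .$$

Therefore $x^*\in X+\mathbb R^m_+$. Each $X_y$ is closed under increasing coordinates up to $u$, and $x^*\le u$. Hence $x^*\in X$, and so $(x^*,y^*)\in\mathrm{conv}(S^1)$. □

Part (a) extends Theorem 4.1 of [7] to forks, and part (b) extends its Theorems 4.4 and 5.1. For $n=2$, part (b) is the sorting conjecture in Section 5 of [7].

**Proposition 5.3.** *Both parts of Theorem 5.2 fail for $c=(5,7,35)$.*

*Proof.* Consider

$$y^*=\tfrac13\big[(0,0,1)+(5,2,0)+(2,4,0)\big]=\tfrac13\big[(1,0,1)+2\,(3,3,0)\big].$$

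The points in the first combination have $cy=35,39,38$, and those in the second have $cy=40,36$. Thus $y^*\in P_\le(39)\cap P_\ge(36)$. Every integer point with $36\le cy\le39$ has $y_3=0$, because $5y_1+7y_2$ cannot lie in $[1,4]$. Hence $y^*\notin P(36,39)$.

Now take $m=1$, $u_1=3$, $b=39$ and $x_1^*=39-cy^*=5/3$. The conditions in (b) hold. The knapsack inequality is tight at $(x^*,y^*)$, so membership in $\mathrm{conv}(S^1)$ would imply $y^*\in P(36,39)$. □

## 6 Concluding Remarks

A *divisibility pattern* is a partial order $\prec$ on $\{1,\dots,n\}$. Capacities *obey* the pattern if $c_i\mid c_j$ whenever $i\prec j$. A *fork pattern* is either a chain, or a possibly empty chain with two incomparable elements above it.

**Theorem 6.1.** *Fix a divisibility pattern.*

*(a) If it is a fork pattern, then linear optimization over $S$ is polynomial on the instances that obey it, and both parts of Theorem 5.2 hold for all capacities that obey it.*

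*(b) Otherwise, linear optimization over $S$ is NP-hard on these instances, and both parts of Theorem 5.2 fail for some capacities that obey it.*

*Proof.* Part (a) is Theorems 3.2 and 5.2.

If the pattern is not a fork pattern, there are incomparable elements $i,j$ and a third element $k$ that is not below both. We may assume that $k$ is below neither. Indeed, if $k\prec i$, then $k$ and $j$ are incomparable and $i$ is below neither of them, so we can exchange the roles of $i$ and $k$. The case $k\prec j$ is symmetric.

Given positive integers $a$ and $b$, put $c_i=a$ and $c_j=b$. Give capacity $1$ to every element strictly below $i$ or $j$, and capacity $ab$ to all remaining elements, including $k$. These capacities obey the pattern and include $a$, $b$ and $ab$. Now apply Theorem 4.1 and Proposition 5.3, with all other variables equal to zero. □

This answers the closing questions of [7] at the level of divisibility patterns. It does not classify individual capacity vectors.

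**Remark 6.2.** *If the nested rows are replaced by bounds on disjoint groups of variables and on the total, feasibility is NP-hard already for two capacities.*

Take a Subset Sum instance as in Section 4. Let $M=\Sigma+1$ and $\ell_h=M-k_h$, and impose

$$\ell_h(M+1)\le My_{1h}+(M+1)y_{2h}\le(\ell_h+1)M .$$

The only non-negative integer solutions are $(0,\ell_h)$ and $(\ell_h+1,0)$, and their values differ by $k_h$. One equation on the total then expresses the instance. Thus the nesting cannot be replaced by total unimodularity of the rows.

The polynomial in Theorem 3.2 has high degree, and we have made no attempt to reduce it. Two further questions are left open. Does $\mathrm{conv}(S)$ have a polynomial-size extended formulation for two non-divisible capacities? Does the problem remain polynomial with convex piecewise linear costs on the partial sums, as needed for lot-sizing with backlogging?
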